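# How many virtual flows does load-side frequency control need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal load-side control keeps line flows within their thermal limits by constraining virtual copies of them. Kron reduction removes the buses without injections from the controller, yet the controller still stores two multipliers for every line. We ask whether this is necessary when only $k$ buses of a large network change their injections.

We work in the linearized lossless model. We show that every network, whatever its size, topology and positive susceptances, has only $O(k/\varepsilon^2)$ different line flows, up to an error of $\varepsilon$ times the power transferred. This order is optimal for $k\ge3$ and $\varepsilon\le1/10$, whereas dimension counting gives a bound exponential in $k$. If the transfer is at most $\Delta$ and every line has headroom $\mu\Delta$, then $O(k/(\mu\varepsilon))$ virtual flows enforce all limits at the price of a margin $\varepsilon\Delta\le\mu\Delta$. For strongly convex barrier costs, known damping and feasible tightened limits, the resulting controller converges for all gains and initial conditions. Among sets of linear flow constraints whose directions are fixed before the limits are known, its size has the optimal worst-case order when $k\ge8$, $\mu\le1/60$ and $\varepsilon\le\mu^2$.

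## I. Introduction

Controllable loads can restore the frequency of a power network and relieve congestion at the same time. Mallada, Zhao and Low [1] achieve this with *virtual flows*, which the controller computes and which agree with the physical flows in steady state. Each thermal limit is imposed on a virtual flow through a pair of multipliers. Later designs follow the same pattern [2], [3].

Section VI-A of [1] treats buses with neither generators nor loads. Kron reduction eliminates these buses, and the flow on each eliminated line is rewritten as a combination of the remaining flows. The multipliers of that line stay. Thus, if $k$ buses are active, the controller has $2k$ bus states, but the number of its line states is not bounded in terms of $k$. How many of them are needed?

Earlier work bears on this question in three ways. The first line of work *reduces a given instance*. It assigns limits to the lines of a reduced network [5], or detects the limits that are implied by others [6]–[8]. These methods work well on test systems: between 75% and 97% of the limits are removed in [8]. They give no bound on how many remain. The second uses *convex geometry*. Flows are linear functions on a space of dimension $k-1$, so a volume argument yields $(3/\varepsilon)^{k-1}$ representatives of accuracy $\varepsilon$. General polytope approximation [9], [10] improves the exponent, but remains exponential in the dimension when the error is small. The third uses the *energy* of electrical flows. It provides sparsifiers of size nearly linear in $k$ [11], which preserve energy rather than individual flows, and average bounds on the spread of flows [12]. It also gives counts of strongly coupled lines [13], [14]. The count in [14] is independent of network size, but concerns one injection pattern and only lines whose leverage is bounded below. We know of no earlier bound that is polynomial in $k$ and holds for all networks and all injections.

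*Contributions of this work:* We show that, in the linearized lossless model, the answer is linear in $k$. The basic result is an inequality (Theorem 4): lines whose flows are pairwise $\varepsilon$-far from proportional have distribution factors of total size $O(k/\varepsilon)$. Its proof rests on two facts. Adjacent lines can have nonproportional flows only to the extent that a random spanning tree branches between them, and a tree joining $k$ buses branches at most $k-2$ times. Kron reduction onto the lines under study then supplies the adjacency.

Three consequences follow. First, a network has $O(k/\varepsilon^2)$ distinct flows at accuracy $\varepsilon$ (Theorem 6), and planar networks attain this order for $k\ge3$ and $\varepsilon\le1/10$ (Theorem 11). Second, when every line has relative headroom $\mu\ge\varepsilon$, the multipliers of all but $9k/(\mu\varepsilon)$ lines can be deleted from the controller of [1] (Theorem 7). Under Assumptions 1 and 2 below, the closed loop still converges for all gains and meets every original limit in steady state. Its cost is at most the optimal cost under limits tightened by the relative margin $\varepsilon$ (Theorem 8). Third, this number has the optimal order for $k\ge8$, $\mu\le1/60$ and $\varepsilon\le\mu^2$ (Theorem 12). For $\mu=1/2$, small $\varepsilon$ and $k\ge16\ln(1/\varepsilon)$, even knowing the limits in advance saves at most a logarithmic factor (Theorem 13).

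These are worst-case bounds, and we have not optimized their constants. The lower bounds concern linear constraints on the injections, without auxiliary variables.

## II. Preliminaries

Let $\mathbf 1$ be the vector of ones and $\mathbf 1_i$ the $i$th coordinate vector. The projection $[a]^+_u$ acts entrywise. It returns $a_i$ if $a_i>0$ or $u_i>0$, and $0$ otherwise. For $u,u^*\ge0$ it satisfies

$$(u-u^*)^\top[a]^+_u\le(u-u^*)^\top a.\tag{1}$$

### A. Network Model

A network is a connected graph $G(\mathcal N,\mathcal E)$ with susceptances $B_e>0$. Lines are oriented arbitrarily, and parallel lines are allowed. We write $C$ for the incidence matrix, $B=\operatorname{diag}(B_e)$ and $L_B=CBC^\top$. All variables are deviations from an operating point. A set $\mathcal A$ of $k\ge2$ buses is *active*, and the other buses have zero injection.

The balanced injections and their norm are

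$$\mathcal Q=\{q\in\mathbb R^{\mathcal A}:\mathbf 1^\top q=0\},\qquad\|q\|=\tfrac12\sum_i|q_i|.$$

Thus $\|q\|$ is the total power transferred. The unit ball is the convex hull of the *unit transfers* $\mathbf 1_i-\mathbf 1_j$.

A *form* is a linear function on $\mathcal Q$. Forms carry the dual norm $\|a\|=\max_{i,j}|a(\mathbf 1_i-\mathbf 1_j)|$. Extending $q$ by zeros, the line flows are

$$h(q)=BC^\top L_B^\dagger q.$$

The form $h_e$ lists the power transfer distribution factors of line $e$ at the active buses. Its norm is the largest fraction of a transfer between two active buses that crosses $e$.

Kron reduction of zero-injection buses produces another connected network with positive susceptances, and preserves the phases of the remaining buses [4]. Let $L$ be the Laplacian of the network reduced to $\mathcal A$. As in [1, Sec. VI-A], the active buses obey

$$\dot\theta=\omega,\qquad M\dot\omega=P^{in}-d-D\omega-L\theta.\tag{2}$$

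Here $\omega$ is the frequency deviation, $P^{in}$ a constant disturbance and $d$ the controllable load. The matrices $M\succeq0$ and $D\succ0$ are diagonal, with $M_i=0$ at load buses. The flows on the original lines are $h(L\theta)$.

### B. Operational Constraints

The flows $P$ must meet inter-area schedules $\hat CP=\hat P$ and thermal limits $\underline P\le P\le\overline P$. Let $\Delta>0$ bound the total transfer. The limits have *headroom* $\mu$ if $\underline P_e\le-\mu\Delta$ and $\overline P_e\ge\mu\Delta$ for every line.

**Definition 1 (Design).** A finite set $\mathcal W$ of forms *enforces* given limits *with margin* $\varepsilon$ if there are closed intervals $I_w$, $w\in\mathcal W$, such that for every $q\in\mathcal Q$ with $\|q\|\le\Delta$,

$$\underline P+\varepsilon\Delta\mathbf 1\le h(q)\le\overline P-\varepsilon\Delta\mathbf 1\ \Longrightarrow\ w(q)\in I_w\ \ \forall w\in\mathcal W\ \Longrightarrow\ \underline P\le h(q)\le\overline P.\tag{3}$$

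It is a $(\mu,\varepsilon)$-*design* if it enforces, with margin $\varepsilon$, every choice of limits with headroom $\mu$.

The second implication in (3) is safety, and the first bounds the capacity given up. When ratings or base flows change, a design needs only new intervals.

## III. Compression of Line Flows

Two lines with proportional flows can share one constraint. To measure the failure of proportionality, let $[a]=\{ta:|t|\le1\}$ and define

$$\operatorname{sep}(a,b)=\min\{\operatorname{dist}(a,[b]),\ \operatorname{dist}(b,[a])\}.$$

A set $F$ of lines is $\varepsilon$-*separated* if $\operatorname{sep}(h_e,h_{e'})>\varepsilon$ for all distinct $e,e'\in F$. We also use the bilinear function

$$(a\wedge b)(p,q)=a(p)b(q)-a(q)b(p).$$

Its norm $\|a\wedge b\|$ is its maximum over $\|p\|,\|q\|\le1$, which is attained at a pair of unit transfers.

### A. Separated Lines

Let $\mathcal T$ be a random spanning tree, drawn with probability proportional to $\prod_{e\in\mathcal T}B_e$. Let $h_e^{\mathcal T}$ be the flow form of $e$ when only the lines of $\mathcal T$ are in service, with $h_e^{\mathcal T}=0$ for $e\notin\mathcal T$. All lemmas are proved in the Appendix.

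**Lemma 1 (Tree averages).** *For all lines $e,g$,*

$$h_e=\mathbb E\,h_e^{\mathcal T},\qquad h_e\wedge h_g=\mathbb E\big[h_e^{\mathcal T}\wedge h_g^{\mathcal T}\big].$$

*Moreover, $\|h_e^{\mathcal T}\|\le1$ and $\|h_e^{\mathcal T}\wedge h_g^{\mathcal T}\|\le1$. In particular, $\|h_e\|\le1$.*

The first identity is Kirchhoff's. The second is a case of the mean projection theorem for minors of Kassel and Lévy [15]. In a tree, two lines that meet at a non-active bus have equal flows, up to sign, or one has no flow, unless the paths between active buses branch there. This leads to the following bound.

**Lemma 2 (Branching budget).** *For every network there is a number $\beta\in[0,k-2]$ with the following property. If $\mathcal V\subseteq\mathcal N\setminus\mathcal A$ and $e(v)$ is a line incident to $v$ for each $v\in\mathcal V$, then*

$$\sum_{v\in\mathcal V}\sum_{g\ni v}\|h_{e(v)}\wedge h_g\|\le2\beta,\qquad\sum_{i\in\mathcal A}\sum_{g\ni i}\|h_g\|\le2k-2-\beta.\tag{4}$$

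**Lemma 3 (Comparison through a third form).** *For all forms $a,b,w$,*

$$\|w\|\operatorname{sep}(a,b)\le\|w\wedge a\|+\|w\wedge b\|.$$

**Theorem 4 (Separated lines).** *Let $0<\varepsilon\le1$. In any network with $k$ active buses, every $\varepsilon$-separated set $F$ of lines satisfies*

$$\sum_{e\in F}\|h_e\|\le\frac{2(k-2)}{\varepsilon}+\frac k2.\tag{5}$$

*Proof.* The argument has three steps.

- **Step 1:** We reduce the network so that every non-active bus is an end of exactly one line of $F$.
- **Step 2:** We bound the left side of (5) by the flows on the other lines of the reduced network.
- **Step 3:** We bound those flows by the branching budget.

**Proof of step 1:** Replace each $e\in F$ by three lines in series, each of susceptance $3B_e$. All three have flow form $h_e$, and we now call the middle one $e$. Let $\mathcal V$ consist of the $2|F|$ new, non-active buses. Each $v\in\mathcal V$ is an end of exactly one line $e(v)\in F$.

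Eliminate all buses outside $\mathcal A\cup\mathcal V$ by Kron reduction. Keep the lines of $F$ distinct from any parallel lines that this creates. The phases on $\mathcal A\cup\mathcal V$ are unchanged, and hence so are the forms $h_e$, $e\in F$. From now on we work in this reduced network.

Call a line *inner* if it joins ends of two different lines of $F$, and *outer* if it joins $\mathcal V$ to $\mathcal A$. Any other line at $v\in\mathcal V$ is $e(v)$ or is parallel to it.

**Proof of step 2:** Fix $v\in\mathcal V$, put $e=e(v)$, and orient all lines at $v$ away from $v$. A line $g\ne e$ parallel to $e$ has $h_g=(B_g/B_e)h_e$. Power balance at $v$ therefore reads

$$\Big(1+\sum_{g\parallel e,\ g\ne e}\frac{B_g}{B_e}\Big)h_e=-\sum_{\substack{g\ni v\\ \text{inner or outer}}}h_g.$$

The factor on the left is at least one. Take norms and sum over $v$. Each line of $F$ and each inner line is counted twice, and each outer line once. Hence

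$$\sum_{e\in F}\|h_e\|\le\sum_{g\text{ inner}}\|h_g\|+\frac12\sum_{g\text{ outer}}\|h_g\|.\tag{6}$$

**Proof of step 3:** If $g$ is an inner line with ends $v$ and $v'$, then $e(v)\ne e(v')$. Separation and Lemma 3 give

$$\varepsilon\|h_g\|\le\|h_{e(v)}\wedge h_g\|+\|h_{e(v')}\wedge h_g\|.$$

Apply Lemma 2 to the reduced network. By its first inequality, the inner sum in (6) is at most $2\beta/\varepsilon$. By its second, the outer sum is at most $2k-2-\beta$. Thus

$$\sum_{e\in F}\|h_e\|\le\Big(\frac2\varepsilon-\frac12\Big)\beta+k-1,$$

and $\beta\le k-2$ gives (5). ∎

### B. Selection of Virtual Flows

Given $0<\varepsilon\le\mu\le1$, scan the lines with $\|h_e\|>\mu$ in order of nonincreasing norm. Select $e$ if $\operatorname{dist}(h_e,[h_r])>\varepsilon$ for every line $r$ already selected. Call the resulting set $R(\mu,\varepsilon)$. Each distance is the value of a linear program in two variables, so the selection takes polynomial time.

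**Lemma 5 (Representatives).** *The set $R=R(\mu,\varepsilon)$ satisfies $\sum_{r\in R}\|h_r\|\le9k/(2\varepsilon)$. For every line $e$ with $\|h_e\|>\mu$ there are $r(e)\in R$ and $t_e\in[-1,1]$ such that $\|h_e-t_eh_{r(e)}\|\le\varepsilon$. For $e\in R$ we may take $r(e)=e$ and $t_e=1$.*

Let $N(\varepsilon)$ be the least number of forms such that every $h_e$ is within $\varepsilon$ of one of them, up to sign. This many numbers reproduce all line flows to within $\varepsilon\|q\|$, for every $q\in\mathcal Q$.

**Theorem 6 (Distinct flows).** *For every network with $k$ active buses and every $0<\varepsilon\le1$, we have $N(\varepsilon)\le37k/\varepsilon^2$.*

*Proof.* Let $R=R(\varepsilon/2,\varepsilon/2)$. Every $h_e$ is within $\varepsilon/2$ of zero or of a segment $[h_r]$ with $r\in R$. Since $\|h_r\|>\varepsilon/2$, that segment is covered by $\lceil2\|h_r\|/\varepsilon\rceil\le4\|h_r\|/\varepsilon$ balls of radius $\varepsilon/2$. Take the centers of all these balls, together with zero. By Lemma 5 there are at most $36k/\varepsilon^2+1$ of them. ∎

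**Theorem 7 (Small designs).** *Let $0<\varepsilon\le\mu\le1$ and $R=R(\mu,\varepsilon/2)$. In every network with $k$ active buses, $\{h_r:r\in R\}$ is a $(\mu,\varepsilon)$-design and*

$$|R|\le\frac{9k}{\mu\varepsilon}.$$

*Proof.* The size bound follows from Lemma 5, since $\|h_r\|>\mu$ on $R$. Given limits with headroom $\mu$, put

$$I_r=\Big\{y:\ \underline P_e+\frac{\varepsilon\Delta}2\le t_ey\le\overline P_e-\frac{\varepsilon\Delta}2\ \text{ for all }e\text{ with }r(e)=r\Big\}.\tag{7}$$

This is a compact interval containing zero. Let $\|q\|\le\Delta$. A line with $\|h_e\|\le\mu$ is within its limits, because $|h_e(q)|\le\mu\Delta$. Every other line satisfies $|h_e(q)-t_eh_{r(e)}(q)|\le\varepsilon\Delta/2$. Both implications in (3) follow. ∎

## IV. Optimality and Convergence

We now use the design of Theorem 7 in closed loop. Let $c_i(d_i)$ be the cost of changing load $i$ by $d_i$.

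**Problem 1 (OLC with margin $\varepsilon\ge0$).** Minimize $\sum_ic_i(d_i)$ subject to

$$q=P^{in}-d\in\mathcal Q,\qquad\hat Ch(q)=\hat P,\qquad\underline P+\varepsilon\Delta\mathbf 1\le h(q)\le\overline P-\varepsilon\Delta\mathbf 1.$$

Denote the optimal value by $J(\varepsilon)$. The case $\varepsilon=0$ is the Optimal Load Control problem of [1].

**Assumption 1 (Costs).** Each $c_i$ is twice continuously differentiable on a bounded open interval $\mathcal D_i$, satisfies $c_i''\ge\alpha>0$, and tends to $+\infty$ at both ends of $\mathcal D_i$. We write $\mathcal D=\prod_i\mathcal D_i$.

**Assumption 2 (Transfer and feasibility).** We have $\|P^{in}-d\|\le\Delta$ whenever $d\in\mathcal D$ and $P^{in}-d\in\mathcal Q$. The limits have headroom $\mu$, where $0<\varepsilon\le\mu\le1$. Problem 1 with margin $\varepsilon$ has a feasible point in $\mathcal D$.

Let $R$ and $I_r=[\underline y_r,\overline y_r]$ be as in Theorem 7. For virtual phases $\phi\in\mathbb R^{\mathcal A}$, define the matrices $W$ and $\hat W$ by

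$$W\phi=(h_r(L\phi))_{r\in R},\qquad\hat W\phi=\hat Ch(L\phi).$$

With positive diagonal gains $Z^\lambda,Z^\pi,Z^\pm$ and $X$, the controller is

$$\begin{aligned}
d_i&=(c_i')^{-1}(\lambda_i+\omega_i),\\
\dot\lambda&=Z^\lambda(P^{in}-d-L\phi),\qquad&\dot\pi&=Z^\pi(\hat W\phi-\hat P),\\
\dot\rho^+&=Z^+[W\phi-\overline y]^+_{\rho^+},&\dot\rho^-&=Z^-[\underline y-W\phi]^+_{\rho^-},\\
\dot\phi&=X\big(L\lambda-\hat W^\top\pi-W^\top(\rho^+-\rho^-)\big).
\end{aligned}\tag{8}$$

**Theorem 8 (Global convergence).** *Under Assumptions 1 and 2, for all positive gains and every initial condition with $\rho^\pm\ge0$, the solution of (2) and (8) satisfies $\omega\to0$ and $d\to d^*$. The physical and virtual flows converge to the same vector $P^*$. It satisfies $\hat CP^*=\hat P$ and $\underline P\le P^*\le\overline P$ on every line of the original network, and*

$$J(0)\le\sum_ic_i(d_i^*)\le J(\varepsilon).$$

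*Proof.* We first identify the limit. Convergence then follows from the Lyapunov function used in [1] and [16].

**Step 1: The limit.** Minimize $\sum_ic_i(d_i)$ over $d\in\mathcal D$ and $\phi$, subject to

$$P^{in}-d=L\phi,\qquad\hat W\phi=\hat P,\qquad\underline y\le W\phi\le\overline y.$$

The range of $L$ is $\mathcal Q$. By (3), the feasible loads therefore include those of Problem 1 with margin $\varepsilon$, and are included in those with margin $0$. The cost has compact sublevel sets in $\mathcal D$, so there is a minimizer $(d^*,\phi^*)$. Its cost lies between $J(0)$ and $J(\varepsilon)$, and $P^*=h(P^{in}-d^*)$ meets all the original constraints.

The constraints are affine. Hence there are multipliers $\lambda^*,\pi^*$ and $\rho^{\pm*}\ge0$ that satisfy complementary slackness and

$$c_i'(d_i^*)=\lambda_i^*,\qquad L\lambda^*=\hat W^\top\pi^*+W^\top(\rho^{+*}-\rho^{-*}).$$

Together with $\theta^*=\phi^*$ and $\omega^*=0$, these values form an equilibrium.

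**Step 2: Convergence.** By Assumption 1, $(c_i')^{-1}$ is increasing and Lipschitz on $\mathbb R$. At a load bus, (2) thus determines $\omega_i$ as a Lipschitz function of $\lambda_i$ and $L\theta$. The closed loop is a globally Lipschitz vector field projected on a polyhedron. It therefore has a unique absolutely continuous solution on $[0,\infty)$ [17].

Use tildes for deviations from the equilibrium. Put $z=(\lambda,\pi,\rho^+,\rho^-,\phi)$, let $Z$ be the diagonal matrix of the corresponding gains, and define

$$U=\tfrac12\big(\omega^\top M\omega+\tilde\theta^\top L\tilde\theta+\tilde z^\top Z^{-1}\tilde z\big).$$

Differentiate and apply (1). The terms involving $L$, $\hat W$ and $W$ cancel in pairs, which leaves, for almost every $t$,

$$\dot U\le-\omega^\top D\omega-(\omega+\tilde\lambda)^\top\tilde d+(\tilde\rho^+)^\top(W\phi^*-\overline y)+(\tilde\rho^-)^\top(\underline y-W\phi^*).$$

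The last two terms are nonpositive by complementary slackness. Since $\omega_i+\tilde\lambda_i=c_i'(d_i)-c_i'(d_i^*)$, we obtain

$$\dot U\le-\omega^\top D\omega-\alpha\,\tilde d^\top\tilde d.$$

It follows that $M\omega$, $L\theta$ and $z$ are bounded. These quantities, and also $\omega$ and $d$, are then Lipschitz in time. Barbalat's lemma gives $\omega\to0$ and $d\to d^*$, and hence $\lambda\to\lambda^*$. The derivatives $M\dot\omega$ and $\dot\lambda$ are also Lipschitz, so they tend to zero by the same lemma. By (2) and (8), both $L\theta$ and $L\phi$ tend to $P^{in}-d^*$. ∎

**Remark 9.** The law (8) is the Kron-reduced controller of [1], with the multipliers outside $R$ deleted and the remaining limits replaced by (7). It needs no additional communication. It has at most $2k+18k/(\mu\varepsilon)$ states, plus one per area. As in the basic law of [1], recovering $P^{in}-d$ from measurements requires knowing $D$.

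## V. Lower Bounds

By scaling we may take $\Delta=1$. Our examples use two limiting operations.

**Lemma 10 (Weak and strong lines).**

*(a) Let $\nu_1,\dots,\nu_\ell$ be probability vectors on the buses of a network. For each $i$, add a bus $x_i$ joined to each $v$ with $\nu_i(v)>0$ by a line of susceptance $\tau\nu_i(v)$. As $\tau\to0$, the flows on the old lines converge to those obtained by replacing the injection $q_i$ at $x_i$ with $q_i\nu_i$.*

*(b) Replace a non-active bus by a connected network of non-active buses, and attach each old incident line to one of them. Divide the susceptances of the inserted network by $\tau$. As $\tau\to0$, the flows on the old lines converge to their original values. The flows in the inserted network converge to those produced by these values as injections.*

In case (a) we say that $x_i$ is *weakly attached* with distribution $\nu_i$.

A *fan of order $m$* is a path $v_0,\dots,v_{m+1}$ with a bus $x$ weakly attached by the uniform distribution on $v_1,\dots,v_m$. Suppose that $q_1$ enters at $v_0$, that $q_2$ enters at $x$, and that both leave at $v_{m+1}$. In the limit, the line $v_jv_{j+1}$ carries

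$$q_1+\frac jm\,q_2,\qquad j=1,\dots,m.\tag{9}$$

To obtain exactly $k$ active buses, we *chain* copies of an example. That is, we join consecutive copies by one line and attach any leftover active buses as leaves. A balanced injection within one copy produces the same flows as in the isolated copy, and no flow elsewhere.

### A. Distinct Flows

**Theorem 11 (Sharpness of Theorem 6).** *For all $k\ge3$ and $0<\varepsilon\le1/10$, some planar network with $k$ active buses has $N(\varepsilon)\ge k/(2000\varepsilon^2)$.*

*Proof.* Let $m=\lfloor1/(10\varepsilon)\rfloor\ge1/(20\varepsilon)$. Take a fan of order $m$ with active buses $v_0$, $x$ and $v_{m+1}$. Replace each line in (9) by $m$ pairs of parallel lines connected in series. Choose the susceptances so that one line of the $i$th pair carries the fraction $t_i=\frac12+\frac i{4m}$ of the flow.

On the two unit transfers to $v_{m+1}$, the forms of these $m^2$ lines tend to $(t_i,\,t_ij/m)$. These vectors differ from one another, and from one another's negatives, by at least $1/(4m)$ in some coordinate. For small $\tau$, the corresponding distances between the forms exceed $1/(5m)\ge2\varepsilon$.

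Chain $\lfloor k/3\rfloor\ge k/5$ copies. Forms from different copies are at distance more than $1/4>2\varepsilon$, up to sign, as a unit transfer within one copy shows. No form can be within $\varepsilon$ of two of these forms, even up to sign. Thus $N(\varepsilon)\ge km^2/5$. ∎

### B. Designs

**Theorem 12 (Sharpness of Theorem 7).** *There is an absolute constant $c>0$ with the following property. For all $k\ge8$, $0<\mu\le1/60$ and $0<\varepsilon\le\mu^2$, there is a network with $k$ active buses in which every $(\mu,\varepsilon)$-design has at least $ck/(\mu\varepsilon)$ forms.*

*Proof.* The argument has three steps.

- **Step 1:** A design has at least as many forms as any $16\varepsilon$-separated set of lines with norms at least $2\mu$.
- **Step 2:** A square grid with a fan at each bus contains a large separated set.
- **Step 3:** We choose the sizes and chain copies.

**Proof of step 1:** Let $a=h_e$ with $\|a\|\ge2\mu$. Give $e$ the limits $\pm\mu$ and all other lines the limits $\pm2$. Choose $p$ with $\|p\|=1$ and $a(p)=\|a\|$, and set

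$$q_\pm=\frac{\mu\pm\varepsilon}{\|a\|}\,p.$$

Then $\|q_+\|\le1$, and $q_+$ violates the limit of $e$. So the design contains a form $w$ with $w(q_+)\notin I_w$.

On the other hand, $\|q_-\|\le1/2$. For every $z\in\ker a$ with $\|z\|\le1/2$, the injection $q_-+z$ meets all limits with margin $\varepsilon$. Let $\kappa$ be the norm of $w$ restricted to $\ker a$. Then $I_w$ contains the interval of radius $\kappa/2$ about $w(q_-)$, so

$$\frac\kappa2<|w(q_+)-w(q_-)|\le\frac{2\varepsilon\|w\|}{\|a\|}.$$

In particular, $w\ne0$. By the Hahn–Banach theorem, $w$ differs from a multiple of $a$ by a form of norm $\kappa$. Hence

$$\|w\wedge a\|\le2\kappa\|a\|<8\varepsilon\|w\|.$$

If the same $w$ arose for two lines, Lemma 3 would make their separation less than $16\varepsilon$.

**Proof of step 2:** Let $m\ge n\ge2$, and take the grid $\{0,\dots,n\}^2$ with unit susceptances. The functions

$$u_1=i,\qquad u_2=j,\qquad u_3=\frac{ij}n,\qquad u_4=\frac{i(i-1)-j(j-1)}{2n}$$

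of the bus $(i,j)$ are harmonic at interior buses and change by at most one across a line. There are $4n$ boundary buses, each of degree at most three. The injection that produces the phases $u_\ell/(6n)$ therefore has norm at most one.

Write this injection as $\gamma_\ell(\nu_\ell^+-\nu_\ell^-)$, with probability vectors $\nu_\ell^\pm$ and $0<\gamma_\ell\le1$. Weakly attach eight active buses with the distributions $\nu_\ell^\pm$. This gives injections $q^1,\dots,q^4$ of norm at most one that produce the four flow patterns in the limit.

For $0\le i,j<n$, put $\xi=i/n$ and $\eta=j/n$. Under the four injections, the limiting flows into $(i,j)$ from $(i+1,j)$ and from $(i,j+1)$ are, respectively,

$$\frac1{6n}(1,0,\eta,\xi)\qquad\text{and}\qquad\frac1{6n}(0,1,\xi,-\eta).$$

Using Lemma 10(b), replace each such bus by a fan of order $m$. Attach the first of these two lines at $v_0$, the second at $x$, and all other lines at $v_{m+1}$. Make the attachments weak enough, and then the fans strong enough. By (9), we obtain $n^2m$ lines whose flows under $q^1,\dots,q^4$ are as close as we wish to

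$$\frac y{6n},\qquad y=(1,\ t,\ \eta+t\xi,\ \xi-t\eta),\qquad t\in\Big\{\frac1m,\dots,1\Big\}.$$

Two different vectors $y,y'$ satisfy $|y-y'|_\infty\ge1/(2m)$. This is clear if their values of $t$ differ. Otherwise, the map from $(\xi,\eta)$ to the last two coordinates multiplies Euclidean distances by $\sqrt{1+t^2}$, so $|y-y'|_\infty\ge1/(2n)$.

Now let $\delta=|y'-sy|_\infty$ for a scalar $s$. The first coordinate gives $|1-s|\le\delta$. Since $|y|_\infty\le2$, we get $|y'-y|_\infty\le3\delta$, and so $\delta\ge1/(6m)$.

The limiting flows thus give norms at least $1/(6n)$ and separations at least $1/(36nm)$. By continuity, there is an actual network in which the norms exceed $1/(7n)$ and the separations exceed $1/(40nm)$.

**Proof of step 3:** Take

$$n=\Big\lfloor\frac1{30\mu}\Big\rfloor,\qquad m=\Big\lfloor\frac1{640n\varepsilon}\Big\rfloor.$$

Then $n\ge2$, and $m\ge n$ because $1/\varepsilon\ge1/\mu^2\ge900n^2$. Also $1/(7n)\ge2\mu$ and $1/(40nm)\ge16\varepsilon$.

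Chain $\lfloor k/8\rfloor$ copies. Testing on the injection $q^1$ of either copy shows that lines from different copies have separation above $1/(7n)$. By step 1, every design has at least

$$\lfloor k/8\rfloor\,n^2m\ \ge\ \frac k{16}\cdot\frac n{1280\,\varepsilon}\ \ge\ \frac k{16\cdot1280\cdot60\,\mu\varepsilon}$$

forms. ∎

### C. Limits Known in Advance

A set of forms tailored to one choice of limits might be smaller than a design. The next result shows that, at headroom $1/2$, the worst-case saving is at most logarithmic. Its proof uses the hiding-set argument of [18].

**Theorem 13 (Fixed limits).** *There is an absolute constant $c>0$ with the following property. For $0<\varepsilon\le1/200$ and $k\ge16\ln(1/\varepsilon)$, there are a network with $k$ active buses and limits with headroom $1/2$ such that any set enforcing them with margin $\varepsilon$ has at least $ck/(\varepsilon\ln(1/\varepsilon))$ forms.*

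*Proof.* Put

$$n=\Big\lfloor\frac1{64\varepsilon}\Big\rfloor-1,\qquad\gamma=\frac1{4(n+1)},\qquad\ell=\lceil16\ln n\rceil.$$

Then $n\ge2$, $n\ge1/(128\varepsilon)$, $\gamma\ge16\varepsilon$ and $\ell+3\le16\ln(1/\varepsilon)$.

There are vectors $\sigma_1,\dots,\sigma_n\in\{\pm1\}^\ell$ with $\sigma_j^\top\sigma_{j'}\le\ell/2$ for $j\ne j'$. Indeed, by Hoeffding's inequality, a random pair fails with probability at most $e^{-\ell/8}\le n^{-2}$. Set $\sigma_j(0)=0$.

Take a path $v_0,\dots,v_{n+1}$ whose two ends are active. Weakly attach active buses $x_0,\dots,x_\ell$, with distributions satisfying

$$\nu_i(\{v_0,\dots,v_j\})=\frac{j+\sigma_j(i)/2}{n+1},\qquad1\le j\le n.$$

The right side is nondecreasing in $j$ and lies in $(0,1)$, so such distributions exist.

Let $q^s$ transfer $1/2$ from $v_0$ to $v_{n+1}$, and $\sigma_s(i)/(2\ell)$ from $x_i$ to $x_0$ for each $i\ge1$. Then $\|q^s\|\le1$. Under $q^s$, the limiting flow on $v_jv_{j+1}$, $1\le j\le n$, is

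$$\frac12+\gamma\,\frac{\sigma_j^\top\sigma_s}\ell.$$

Chain $\lfloor k/(\ell+3)\rfloor$ copies. Give these $n$ lines of each copy the limits $\pm(\frac12+\frac78\gamma)$, and all other lines the limits $\pm2$.

In the limit, each $q^s$ overloads one line by $\gamma/8$. The midpoint of two different such injections, from the same copy or not, produces flows of magnitude at most $\frac12+\frac34\gamma$ on these lines. Since $\gamma/8\ge2\varepsilon$, sufficiently weak attachments make every $q^s$ infeasible and every midpoint feasible with margin $\varepsilon$.

Suppose that $\mathcal W$ enforces the limits. For each $q^s$, some value $w(q^s)$ lies above or below $I_w$. Two injections cannot lie on the same side for the same $w$, since their midpoint would then be excluded too. Hence $2|\mathcal W|\ge n\lfloor k/(\ell+3)\rfloor$, which gives the claim. ∎

**Remark 14 (Aggregators).** Theorems 4, 6 and 7 also hold for $k$ participants, each of which spreads its injection over any number of buses in fixed nonnegative proportions. Represent the participants by weakly attached buses. A separated set remains separated for small $\tau$, so (5) passes to the limit by Lemma 10(a). The other two theorems use only (5).

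## VI. Concluding Remarks

In the linearized lossless model, the number of virtual flows needed to enforce all thermal limits, with given headroom and margin, grows linearly with the number of active buses and does not depend on the rest of the network. The reason is that distribution factors are much more constrained than arbitrary vectors of the same dimension. Their worst-case covering number is $\Theta(k/\varepsilon^2)$ for $k\ge3$ and $\varepsilon\le1/10$.

One range is not settled. For $\varepsilon\le\mu<\sqrt\varepsilon\le1/60$ and $k\ge8$, applying Theorem 12 with headroom $\sqrt\varepsilon$ gives only $\Omega(k\varepsilon^{-3/2})$ forms, against the upper bound $9k/(\mu\varepsilon)$. We also do not know how much auxiliary variables can save.

## Appendix

### A. Proof of Lemma 1

Delete the row of one reference bus from $C$ and from all injection vectors, and call the resulting matrix $C_0$. The flow matrix is $H=BC_0^\top(C_0BC_0^\top)^{-1}$. A square submatrix $C_{\mathcal T}$ formed from columns of $C_0$ has determinant $\pm1$ if $\mathcal T$ is a spanning tree, and $0$ otherwise. The flow matrix $H_{\mathcal T}$ of a tree is $C_{\mathcal T}^{-1}$, padded with zero rows.

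For any matrix $Y$ of the same size as $C_0$, the Cauchy–Binet formula gives

$$\det\big((C_0+Y)BC_0^\top\big)=\sum_{\mathcal T}\Big(\prod_{e\in\mathcal T}B_e\Big)\det(I+YH_{\mathcal T}).$$

Dividing by the case $Y=0$ yields $\det(I+YH)=\mathbb E\det(I+YH_{\mathcal T})$. For $Y=t(p\mathbf 1_e^\top+q\mathbf 1_g^\top)$, the left side equals

$$1+t\big(h_e(p)+h_g(q)\big)+t^2(h_e\wedge h_g)(p,q),$$

and the same expansion holds for each tree. Comparing coefficients proves both identities.

For $e\in\mathcal T$, the value $h_e^{\mathcal T}(p)$ is, up to sign, the total injection on either side of $e$. Hence $\|h_e^{\mathcal T}\|\le1$. For distinct $e,g\in\mathcal T$, choose the side $S$ of $e$ and the side $S'$ of $g$ that are disjoint. For a unit transfer, the total injections in $S$ and $S'$ form one of the vectors $0$, $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. Any two of these have determinant $0$ or $\pm1$. In all other cases the wedge is zero. ∎

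### B. Proof of Lemma 2

Let $\mathcal S$ be the smallest subtree of $\mathcal T$ that contains $\mathcal A$, and let $\deg v$ be the degree of $v$ in $\mathcal S$. Active buses have degree at least one, and the other buses of $\mathcal S$ have degree at least two. Since $\sum_{v\in\mathcal S}(\deg v-2)=-2$,

$$\sum_{i\in\mathcal A}\deg i+\sum_{v\notin\mathcal A}(\deg v-2)_+=2k-2.$$

Let $\beta$ be the expectation of the second sum. The first sum is at least $k$, so $0\le\beta\le k-2$.

We have $h_g^{\mathcal T}=0$ for $g\notin\mathcal S$. Lemma 1 thus gives $\|h_g\|\le\mathbb P(g\in\mathcal S)$. Summing over the lines at active buses proves the second inequality in (4).

Now let $v\notin\mathcal A$. If $\deg v\le2$, all nonzero forms $h_g^{\mathcal T}$ at $v$ agree up to sign, so their wedges vanish. If $\deg v\ge3$, at most $\deg v-1\le2(\deg v-2)$ lines at $v$ have a nonzero wedge with $e(v)$. In both cases,

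$$\sum_{g\ni v}\|h_{e(v)}^{\mathcal T}\wedge h_g^{\mathcal T}\|\le2(\deg v-2)_+.$$

Take expectations, apply Lemma 1 and the triangle inequality, and sum over $v\in\mathcal V$. ∎

### C. Proof of Lemma 3

Choose $p$ with $\|p\|=1$ and $w(p)=\|w\|$. Exchanging $a$ and $b$ if necessary, write $b(p)=t\,a(p)$ with $|t|\le1$. Then

$$\|w\|(b-ta)=(w\wedge b)(p,\cdot)-t\,(w\wedge a)(p,\cdot).$$

Taking norms gives the claim. ∎

### D. Proof of Lemma 5

The existence of $r(e)$ and $t_e$ follows from the selection rule. Let $a$ and $b$ be the forms of two selected lines, with $a$ selected first. Then $\|b\|\le\|a\|$ and $\operatorname{dist}(b,[a])>\varepsilon$.

Suppose that $\|a-tb\|\le\varepsilon/2$ for some $|t|\le1$. Then

$$(1-|t|)\|b\|\le\|a\|-|t|\,\|b\|\le\varepsilon/2.$$

So $b$ is within $\varepsilon$ of $a$ or of $-a$, a contradiction. Hence $R$ is $(\varepsilon/2)$-separated. Theorem 4 bounds the sum of its norms by $4(k-2)/\varepsilon+k/2\le9k/(2\varepsilon)$. ∎

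### E. Proof of Lemma 10

(a) Power balance at $x_i$ gives $\theta_{x_i}=\nu_i^\top\theta+q_i/\tau$, where $\theta$ contains the old phases. If $p$ is the injection at the old buses, substitution gives

$$\Big(L_B+\tau\sum_i\big(\operatorname{diag}\nu_i-\nu_i\nu_i^\top\big)\Big)\theta=p+\sum_iq_i\nu_i.$$

On $\mathbf 1^\perp$, the matrix converges to $L_B$, which is invertible there.

(b) By Lemma 1, all flows are bounded by $\|q\|$, uniformly in $\tau$. The phases, measured from a reference bus, are therefore bounded, and phase differences inside the inserted network tend to zero. Every limit point of the phases solves the power flow equations of the original network, whose solution is unique. Finally, the flows inside the inserted network are a linear function of the flows entering it, and this function does not depend on $\tau$. ∎

## References

[1] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," arXiv:1410.2931, 2014.

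[2] X. Chen, C. Zhao, and N. Li, "Distributed automatic load-frequency control with optimality in power systems," arXiv:1811.00892, 2018.

[3] Z. Wang, F. Liu, S. H. Low, C. Zhao, and S. Mei, "Distributed frequency control with operational constraints, Part II: Network power balance," arXiv:1703.00083, 2017.

[4] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[5] W. Jang, S. Mohapatra, T. J. Overbye, and H. Zhu, "Line limit preserving power system equivalent," *IEEE Power and Energy Conference at Illinois*, pp. 206–212, 2013.

[6] A. J. Ardakani and F. Bouffard, "Identification of umbrella constraints in DC-based security-constrained optimal power flow," *IEEE Trans. Power Syst.*, vol. 28, 2013.

[7] R. Madani, J. Lavaei, and R. Baldick, "Constraint screening for security analysis of power networks," *IEEE Trans. Power Syst.*, vol. 32, 2017.

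[8] L. A. Roald and D. K. Molzahn, "Implied constraint satisfaction in power system optimization: The impacts of load variations," arXiv:1904.01757, 2019.

[9] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[10] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Not.*, 2014.

[11] H. Li and A. Schild, "Spectral subspace sparsification," *IEEE FOCS*, 2018.

[12] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," arXiv:1708.01632, 2017.

[13] T. N. Thacker, "Minimum bounding sets for N-1-1 branch contingencies under thermal and voltage limits in linear network models," arXiv:2610.12606, 2026.

[14] "N-1-1 bounding sets beyond branches in linear network models: Injection elements, adjustment, and corrective redispatch," arXiv:2612.08531, 2026.

[15] A. Kassel and T. Lévy, "On the mean projection theorem for determinantal point processes," arXiv:2203.04628, Theorem 1.1.

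[16] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, 2010.

[17] P. Dupuis and A. Nagurney, "Dynamical systems and variational inequalities," *Ann. Oper. Res.*, vol. 44, 1993.

[18] V. Kaibel and S. Weltge, "Lower bounds on the sizes of integer programs without additional variables," *Math. Program.*, vol. 154, 2015.
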